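\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lp}{\underline{p}}

\title{Tight Finite-Time Logarithmic Regret for the Sequential Choice Bandit Problem under Marketing Fatigue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential choice bandit problem, a platform learns which of $N$ messages to send, and in what order, to users who may abandon it. Cao and Sun bounded the regret over $T$ users by $O(N\sqrt{T\log T})$, and recent general results give $\tilde O(\sqrt{NT})$. We show that, unless every message loses money, the regret can be kept below $C^*\log T+O\big(\frac N\delta\log\frac{2N}{\delta p\rho}\big)$ for all $T$. Here $C^*$ is explicit, $\delta$ is the smallest nonzero score gap, $p$ is the abandonment probability, and $\rho$ is the probability that a user passes over all worthwhile messages. The coefficient $C^*$ is optimal on every instance. The second term is free of $T$, and we prove that its factor $\frac N\delta\log\frac1\rho$ is necessary. The same algorithm attains the optimal coefficient of $\log T$ when every message loses money, and its regret never exceeds $O(\sqrt{NT})$.
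\end{abstract}

\section{Introduction}

A promotional message can produce a sale, but it can also drive its recipient away. A platform with many candidate messages must therefore find out which of them are worth that risk and which should go first.

\citet{cs} formalized this task as the \emph{sequential choice bandit} (SC-Bandit) problem. Their main theorem bounds the regret of an optimistic algorithm by $O(N\sqrt{T\log T})$ for $N$ messages and $T$ users. Later work brings this down to $\tilde O(\sqrt{NT})$. Bounds of this kind describe the hardest instance for each horizon. We ask what learning costs on the instance that the platform actually faces, and how soon that cost settles to its long-run rate.

Three difficulties arise. First, the end of a sequence is reached with a probability $\rho$ that can be exponentially small in $N$, so a useful finite-time bound cannot grow like $1/\rho$. Second, a doubtful message is cheapest to test in the last position, whereas a large exploration bonus moves it to the front. Third, the valuation at which a message breaks even depends on the abandonment probability, which is unknown and common to all messages. We make four contributions.
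\begin{enumerate}
\item We give an algorithm that needs neither the horizon nor any tuning. Whenever some message has a nonnegative expected payoff, its regret is at most
\[
C^*\log T+\frac{KN}{\delta}\log\min\Big\{2+\frac{T\delta^2}{N},\ \frac{2N}{\delta p\rho}\Big\}\qquad\text{for all }T,
\]
where $K$ is an absolute constant and $C^*$ has a closed form (Theorem~\ref{T.main}). If no message loses money, then $C^*=0$ and the regret is bounded.
\item We show that both terms are needed (Theorem~\ref{T.lower}). No consistent policy improves $C^*$ on any instance. Moreover, even when $C^*=0$, a regret of order $\frac N\delta\log(T\delta^2/N)$ can be forced up to horizons exponential in $Np$.
\item When every message loses money, information about abandonment must be paid for. The optimal coefficient of $\log T$ is then the value of a convex program, and the algorithm attains it.
\item The algorithm has regret $O(\sqrt{NT})$ on all instances, so its guarantee also implies that of \citet{cs}.
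\end{enumerate}

\section{Literature review}

\paragraph{Cascades and abandonment}
\citet{wt} analyze Thompson sampling for the SC-Bandit problem and obtain $\tilde O(N^2\sqrt{NT})$. \citet{css} study a version in which a user's sequence can be revised while it is being sent.\footnote{We have not been able to compare with the full text of that article.} \citet{vial} show that cascading bandits have minimax regret $\tilde\Theta(\sqrt{NT})$. \citet{hg} and \citet{zn} obtain this rate for broad classes of monotone stochastic problems. When acceptances and abandonments are encoded as $2N$ Bernoulli variables, their reductions give $\tilde O(\sqrt{NT})$ here, which is the best earlier guarantee we know for this model.

The closest instance-dependent work is that of \citet{zhou} on cost-aware cascading bandits, a model with unit rewards, examination costs and no abandonment. They observe that ordering the good items costs bounded regret, and they prove a lower bound of the same shape as our \eqref{E.C}. Their upper bound has a larger coefficient of $\log T$ than their lower bound, and its remainder is stated as $O(1)$.

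\paragraph{Instance-optimal bandit algorithms}
\citet{gl} express the optimal coefficient of $\log T$ in structured problems as an optimization over all decisions. General algorithms attain it under regularity conditions; see \citet{wf}. Our $C^*$ is the corresponding constant for a problem with more than $N!$ decisions, and our main addition is a finite-time remainder with a matching lower bound. The factor $\log(1/\rho)$ parallels the result of \citet{dgp} for ordinary bandits with occasional free observations. \citet{mg} combine asymptotic and minimax optimality for ordinary bandits.

We borrow several tools. We view the problem as a sleeping bandit \citep{kns}, and we rank by a version of the MOSS index \citep{ab}. Exploration in the last position of a list appears in \citet{combes}. Lemma~\ref{L.conc}(d) is in the spirit of the analysis of \citet{ht}, and our probing routine follows the sequential design of \citet{chernoff}.

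\section{Model}

We use the model of \citet{cs}. The messages form the set $X=\{1,\dots,N\}$. The revenues $r_i$ and the abandonment cost $c$ are known, and are scaled to lie in $(0,1]$. An \emph{instance} is an unknown pair $(\bu,p)\in[0,1)^N\times(0,1)$.

\paragraph{User behavior}
In round $t$ a new user is offered a sequence $\bS^t$ of distinct messages, possibly empty. On viewing message $i$ she accepts it with probability $u_i$, which ends the round with payoff $r_i$. After a refusal she abandons with probability $p$, which ends the round with payoff $-c$. In either case we say that she \emph{exits} at $i$. Otherwise she moves on, and the payoff is $0$ if the sequence runs out. The platform observes her response to each message she views.

\paragraph{Regret}
Let $U(\bS)$ be the payoff of a sequence $\bS$. The regret of a policy is
\[
\Reg(T)=T\max_{\bS}E[U(\bS)]-E\sum_{t=1}^TU(\bS^t).
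\]
A policy is \emph{consistent} if $\Reg(T)=o(T^a)$ for every $a>0$ on every instance.

\paragraph{Notation}
We write $x^\pm=\max\{\pm x,0\}$ and $\log^+x=(\log x)^+$. The Bernoulli relative entropy is $\kl(x,y)$. We put $\kl^+(x,y)=\kl(x,y)$ if $x<y$ and $\kl^+(x,y)=0$ otherwise, so that
\begin{equation}\label{E.kl}
\kl^+(x,y)=\int_0^y\frac{(v-x)^+}{v(1-v)}\,dv .
\end{equation}
The letter $K$ denotes a positive absolute constant that may change from line to line.

\section{Characterization of the regret}

The exit probability, score and break-even valuation of message $i$ are
\[
h_i=u_i+p(1-u_i)\ge p,\qquad \theta_i=\frac{r_iu_i-cp(1-u_i)}{h_i}\in[-1,1],\qquad \tau_i(p)=\frac{cp}{r_i+cp}.
\]
The score is the one introduced by \citet{cs}. Write $\tau_i=\tau_i(p)$ and
\[
\Delta_i=-h_i\theta_i=(r_i+cp)(\tau_i-u_i).
\]
Let $B=\{i:\theta_i<0\}$ be the set of \emph{unprofitable} messages, and let $\rho=\prod_{i\notin B}(1-h_i)$. The \emph{gap} $\delta\le1$ is the smallest positive number among all $|\theta_i|$ and $|\theta_i^+-\theta_j^+|$, with $\delta=1$ if there is none. Ties and zero scores are allowed.

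Draw in advance, independently, the response of every user to every message. Let $A_t$ be the set of messages at which user $t$ would exit. Let $J_t$ be the first message of $\bS^t$ in $A_t$, and let $I_t$ be the message of $A_t$ with the largest positive score, with ties broken by label. Each is set to $0$ if no such message exists, and $\theta_0=0$. Define
\[
g_t=\theta_{I_t}-\theta_{J_t}=\omega_t+\theta_{J_t}^-,\qquad \omega_t=\theta_{I_t}-\theta_{J_t}^+ .
\]
Then $0\le g_t\le2$, and each of $\omega_t$ and $\theta_{J_t}^-$ is either $0$ or at least $\delta$.

\begin{lemma}[Regret decomposition]\label{L.dec}
Every policy satisfies $\Reg(T)=E\sum_{t\le T}g_t$. Conditionally on the past,
$E[\theta_{J_t}^-]=\sum_{i\in B}\Delta_iP(\text{user $t$ views $i$})$.
\end{lemma}
\begin{proof}
Given $A_t$ and $\bS^t$, the mean payoff is $\theta_{J_t}\le\theta_{I_t}$. Equality holds for the sequence that lists the messages of positive score in decreasing order of score. For the second claim, whether a user views $i$ is independent of her response to $i$, so $P(J_t=i)=h_iP(\text{she views }i)$.
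\end{proof}

We now define the coefficient of $\log T$. If $B\ne X$, let
\begin{equation}\label{E.C}
C^*=\sum_{i\in B}\frac{\Delta_i}{d_i},\qquad d_i=\kl(u_i,\tau_i).
\end{equation}
If $B=X$, let $C^*=\min\{\sum_i\eta_i\Delta_i:\eta\in[0,\infty)^N,\ \Phi(\eta;\bu,p)\ge1\}$, where
\begin{equation}\label{E.Phi}
\Phi(\eta;\bu,p)=\min_i\inf_{0<p'<1}\Big\{\eta_i\,\kl^+(u_i,\tau_i(p'))+\kl(p,p')\sum_j\eta_j(1-u_j)\Big\}.
\end{equation}

\begin{lemma}\label{L.elem}
\begin{enumerate}
\item[(a)] Every message has $1-u_i\ge\delta\rho$. For $i\in B$ and $w_i=\log\frac{1-u_i}{1-\tau_i}$, we have $d_i\ge p\delta^2/4$ and $\Delta_i(1+w_i)/d_i\le9/\delta$.
\item[(b)] On the instances with $B=X$, the function $\Phi$ is jointly continuous. It is nondecreasing, positively homogeneous and superadditive in $\eta$, and
$1/C^*=\max\{\Phi(\eta;\bu,p):\eta\ge0,\ \sum_i\eta_i\Delta_i\le1\}\in(0,\infty)$.
\end{enumerate}
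\end{lemma}
\begin{proof}
(a) If $i\notin B$, then $1-u_i\ge1-h_i\ge\rho$. If $i\in B$, then $p\delta\le\Delta_i\le p(1-u_i)$, so $1-u_i\ge\delta$. By \eqref{E.kl},
\[
d_i\ge\frac{(\tau_i-u_i)^2}{2\tau_i}=\frac{\Delta_i^2}{2cp(r_i+cp)}\ge\frac{\Delta_i^2}{4p}.
\]
Hence $d_i\ge p\delta^2/4$ and $\Delta_i/d_i\le4/\delta$. Also $d_i\ge(1-u_i)w_i+u_i\log u_i\ge(1-u_i)(w_i-1)$, which gives $\Delta_i(w_i-1)/d_i\le1$.

(b) The properties in $\eta$ hold for any infimum of linear functions with nonnegative coefficients. Let $(\tilde\bu,\tilde p)$ range over a small compact neighborhood of $(\bu,p)$. For $p'$ close enough to $0$ or $1$ we have $(1-\tilde u_i)\kl(\tilde p,p')\ge\kl(\tilde u_i,\tau_i(\tilde p))$, so such a $p'$ is no better than $p'=\tilde p$. The infimum can therefore be restricted to a fixed compact subinterval of $(0,1)$, and continuity follows. At $\eta=(1,\dots,1)$ the two terms in \eqref{E.Phi} never vanish together, so $\Phi>0$ there. Homogeneity gives the formula for $1/C^*$.
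\end{proof}

\section{Online learning}

\subsection{Algorithm}

Most rounds are \emph{ordinary}. A few are \emph{probes}, which test whether all messages are unprofitable. The two kinds of rounds keep separate data.

The following statistics use the ordinary rounds before $t$. Message $i$ has been viewed $T_i(t)$ times, with acceptance frequency $\hat u_i(t)$, and has had $k_i(t)$ exits. There have been $N_q(t)$ refusals, a fraction $\hat p(t)$ of which led to abandonment. The offered sequence has been nonempty $\nu(t)$ times. Let $\bar\theta_{i,k}$ be the average payoff of the first $k$ ordinary exits at $i$, and set
\[
\beta(z,k)=\sqrt{\frac8k\log^+\frac z{Nk}},\qquad
\theta^{UCB}_{i,t}=\bar\theta_{i,k_i(t)}+\beta(t,k_i(t)),\qquad
\lp_t=\Big(\hat p(t)-\sqrt{\frac{2\log t}{N_q(t)}}\Big)^+ .
\]
By convention $\bar\theta_{i,0}=1$ and $\beta(z,0)=0$, while $\hat u_i(t)$ and $\lp_t$ are $0$ in the absence of data.

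Let $f(t)=t\log^2(3t)$, and let $G(t)$ be the value, at the start of round $t$, of the probe statistic $G$ defined below. Message $i$ \emph{fails} in round $t$ if at least one of the following holds:
\[
\text{(F1) }\ \theta^{UCB}_{i,t}\le0;\qquad
\text{(F2) }\ T_i(t)\,\kl^+\big(\hat u_i(t),\tau_i(\lp_t)\big)>\log t;\qquad
\text{(F3) }\ G(t)\ge f(t).
\]
A message that fails in round $t$ is left out of that round, and until round $2t$ it can return only at the end of the sequence. This probation rule stops doubtful messages from displacing profitable ones.

\begin{algorithm}[ht]
\For{$t=1,2,\dots$}{
The \emph{head} consists of the messages that fail in no round of $[t/2,t]$\;
The \emph{tail} consists of the other messages that do not fail in round $t$\;
\eIf{$t$ is a perfect square, $\nu(t)<t^{1/4}$ and $G(t)<f(4t)$}{
make the next probe\;}{
(ordinary round) offer the head in decreasing order of $\theta^{UCB}_{i,t}$, followed by the tail\;}
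}
\caption{Ranking with probation for the SC-Bandit problem}\label{A.main}
\end{algorithm}

A probe offers a single message. Probes are organized in stages $l=1,2,\dots$, starting from $G=0$ and $\eta^1=0$. Stage $l$ probes each message $i$ exactly $1+\lceil l\eta^l_i\rceil$ times. At its end, let $n_i$ be the total number of probes of $i$, and let $(\tilde\bu,\tilde p)$ be the empirical frequencies from all probes. If $(\tilde\bu,\tilde p)$ is an instance whose losses $\tilde\Delta_i$ are all positive, set
\[
G\leftarrow\max\Big\{G,\ \frac{e^{\Phi(\mathbf n;\tilde\bu,\tilde p)}}{(1+\sum_in_i)^2}\Big\},
\]
and let $\eta^{l+1}$ be the lexicographically first maximizer of $\Phi(\cdot\,;\tilde\bu,\tilde p)$ on $\{\eta\in[0,l]^N:\sum_i\eta_i\tilde\Delta_i\le1\}$. Otherwise keep $G$ and set $\eta^{l+1}=0$. Apart from these computations at the ends of stages, a round takes $O(N\log N)$ operations.

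\subsection{Regret bound}

Whether an observation is taken is decided before its value is revealed. Hence the successive acceptance indicators of a message form an i.i.d.\ sequence. So do its exit payoffs, and so do the abandonment indicators after refusals. We extend each sequence by independent copies if it is finite, and we never use independence between sequences. Let $\hat u_{i,n}$ be the acceptance frequency of $i$ in its first $n$ ordinary views.

\begin{lemma}[Concentration bounds]\label{L.conc}
Let $y,z>0$ and $n\ge1$.
\begin{enumerate}
\item[(a)] $P(\exists k\ge1:\bar\theta_{i,k}+\beta(z,k)\le\theta_i-y)\le K\big(\frac N{zy^2}\big)^2$, and\\
$P(\exists\,1\le k\le n:\bar\theta_{i,k}+\beta(z,k)\le\theta_i)\le K\big(\frac{Nn}z\big)^2$.
\item[(b)] $P\big(N_q(t)\ge1,\ |\hat p(t)-p|>\sqrt{2\log t/N_q(t)}\big)\le2N/t^3$. Hence $P(\exists s\ge z:\lp_s>p)\le KN/z^2$.
\item[(c)] If $B\ne X$, then $P(\sup_tG(t)\ge z)\le1/z$.
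\item[(d)] If $\theta_i>0$, then $Z_i=\sup_{n\ge1}n\,\kl^+(\hat u_{i,n},\tau_i)$ satisfies $E[e^{Z_i}]\le20/\theta_i^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Allow $y\ge0$. If the first event occurs with $2^l\le k<2^{l+1}$, then
\[
k(\theta_i-\bar\theta_{i,k})\ge\sqrt{8\cdot2^l\log^+(z/(N2^{l+1}))}+2^ly.
\]
Exit payoffs lie in $[-1,1]$ and have mean $\theta_i$. By Hoeffding's maximal inequality, this happens for some such $k$ with probability at most $(N2^{l+1}/z)^2e^{-2^ly^2/4}$. Sum over all $l\ge0$ for the first claim. For the second, take $y=0$ and sum over $2^l\le n$.

(b) Apply Hoeffding's inequality to each of the at most $Nt$ possible values of $N_q(t)$.

(c) Take $i\notin B$, so that $u_i\ge\tau_i$. Let $\mathcal L(a,b)$ be the likelihood, within the probe data, of the acceptance indicators of $i$ under parameter $a$ and of all abandonment indicators under parameter $b$. The number of refusals is $\sum_jn_j(1-\tilde u_j)$, so the choice $p'=p$ in \eqref{E.Phi} gives $e^{\Phi(\mathbf n;\tilde\bu,\tilde p)}\le\max\mathcal L/\mathcal L(u_i,p)$. For integers $0\le k\le m$,
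\[
\int_0^1v^k(1-v)^{m-k}\,dv=\frac1{(m+1)\binom mk}\ge\frac{\max_vv^k(1-v)^{m-k}}{m+1}.
\]
Thus $G$ never exceeds the running maximum of $\iint\mathcal L(a,b)\,da\,db/\mathcal L(u_i,p)$. This is a nonnegative martingale starting at $1$, and Ville's inequality applies.

(d) Drop the index $i$ and put $\zeta=(u-\tau)/u$. Since $h\ge u$, we have $\theta\le2\zeta$. The quantity $n\,\kl^+(\hat u_n,\tau)$ is the largest log-likelihood ratio of a parameter $v\le\tau$ against $\tau$, so a refusal never decreases it. The supremum can therefore be restricted to those $n$ for which view $n+1$ is an acceptance. With $a_{n,k}=\binom nk(k/n)^k(1-k/n)^{n-k}$, it follows that
\[
E[e^Z]\le1+u\sum_{k\ge0}\sum_{n>k/\tau}a_{n,k}\Big(\frac u\tau\Big)^k\Big(\frac{1-u}{1-\tau}\Big)^{n-k}.
\]
Here $a_{n,0}=1$, and Stirling's formula gives $a_{n,k}\le(k(1-\tau))^{-1/2}$ for $1\le k<n\tau$. Without the factor $a_{n,k}$, the inner sum is geometric and is at most $\frac{1-\tau}{u-\tau}e^{-k\,\kl(\tau,u)/\tau}$. By \eqref{E.kl}, $\kl(\tau,u)/\tau\ge\zeta^2/2$. Therefore
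\[
E[e^Z]\le1+\frac1\zeta\Big(1+\sum_{k\ge1}\frac{e^{-k\zeta^2/2}}{\sqrt k}\Big)\le1+\frac1\zeta+\frac{\sqrt{2\pi}}{\zeta^2}\le\frac5{\zeta^2}.\qedhere
\]
\end{proof}

Let $b_i(t)=\theta^{UCB}_{i,t}$ if $i$ is in the head in round $t$. Let $b_i(t)=0$ otherwise, including for $i=0$. Put $D_t=(\theta_{I_t}-b_{I_t}(t))^+$. In an ordinary round with $J_t=j\ne0$, put
\[
\xi_t=(\bar\theta_{j,k_j(t)}-\theta_j)^+,\qquad \beta_t=\beta(t,k_j(t)),
\]
and let both be $0$ in all other rounds. In an ordinary round, the order of the sequence gives $b_{I_t}(t)\le b_{J_t}(t)$, and (F1) gives $0\le b_j(t)\le\theta^{UCB}_{j,t}$ for every offered $j$. Hence
\begin{equation}\label{E.three}
g_t\le D_t+\xi_t+\beta_t .
\end{equation}
The next bound is coarse, but it holds along every sample path, so we can use it at random times.

\begin{lemma}[Pathwise bound]\label{L.path}
For $0<x\le1$ let $Q_x=3\sum_{t\ge1}\big(D_t\one\{D_t\ge x/3\}+\xi_t\one\{\xi_t\ge x/3\}\big)$. Then $E[Q_x]\le KN/x$, and for all $z\ge0$,
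\[
\sum_{t\le z,\ t\text{ ordinary}}g_t\one\{g_t\ge x\}\le Q_x+\frac{KN}x\log\Big(2+\frac{zx^2}N\Big).
\]
\end{lemma}
\begin{proof}
Suppose that $\theta_i-b_i(t)\ge y>0$. Then $y\le\theta_i\le1$, and either $\theta^{UCB}_{i,t}\le\theta_i-y$ or $i$ fails in some round $s\in[t/2,t]$. The first alternative and a failure by (F1) both imply the first event of Lemma~\ref{L.conc}(a) with $z=t/2$. A failure by (F2) implies $\lp_s>p$ or $e^{Z_i}>t/2$. A failure by (F3) implies $\sup G\ge f(t/2)$. Thus
\[
\sum_tP(\theta_i-b_i(t)\ge y)\le\sum_t\Big(\min\Big\{1,\frac{KN^2}{t^2y^4}\Big\}+\frac{KN}{t^2}+\frac1{f(t/2)}\Big)+2E[e^{Z_i}]\le\frac{KN}{y^2}.
\]
The variable $I_t$ is independent of the past and its law does not depend on $t$. Averaging over $i$ gives $\sum_tP(D_t\ge y)\le KN/y^2$.

Each pair $(j,k)$ with $j\neq0$ equals $(J_t,k_{J_t}(t))$ in at most one ordinary round. So Hoeffding's inequality gives
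\[
\sum_tP(\xi_t\ge y)\le N\Big(\one\{y\le2\}+\sum_{k\ge1}e^{-ky^2/2}\Big)\le\frac{6N}{y^2}.
\]
The identity $E[V\one\{V\ge y\}]=yP(V\ge y)+\int_y^\infty P(V\ge v)\,dv$ now yields $E[Q_x]\le KN/x$.

Set $y=x/3$. If $g_t\ge x$, the largest term on the right of \eqref{E.three} is at least $g_t/3\ge y$. The sum in the lemma is therefore at most $Q_x+3N\sum_k\beta(z,k)\one\{\beta(z,k)\ge y\}$. With $\ell=\log^+(zy^2/N)$ we have $\beta(z,k)^2\le\frac8k\big(\ell+\log^+\frac1{ky^2}\big)$, so only $k\le(1+8\ell)/y^2$ contribute. Their contribution is at most
\[
\sum_{k\le(1+8\ell)/y^2}\sqrt{\frac{8\ell}k}+\int_0^{1/y^2}\sqrt{\frac8v\log\frac1{vy^2}}\,dv\le\frac{K(1+\ell)}y.\qedhere
\]
\end{proof}

Taking $x=\delta$ and using Lemma~\ref{L.dec}, we obtain on every instance
\begin{equation}\label{E.coarse}
\sum_{i\in B}\Delta_iE[T_i(t)]\le\frac{KN}\delta\log(2+t).
\end{equation}

We next bound the cost of misordering. A message in the head has been on offer for half of the elapsed time. It must then have collected many exits, so its bonus is small.

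\begin{lemma}[Ordering cost]\label{L.order}
$E\sum_{t\text{ ordinary}}\omega_t\le\frac{KN}\delta\log\frac2{p\rho}$.
\end{lemma}
\begin{proof}
Let $\lambda=p\rho$. Call round $s$ \emph{reserved} for $j$ if $j\in A_s\subseteq B\cup\{j\}$. These events are independent over $s$ and have probability at least $\lambda$. Let $\Sigma_1$ be the last $t$ for which some message has fewer than $\lambda t/6$ reserved rounds in $[t/2,t)$. For $t\ge2$ this interval contains at least $t/3$ rounds, so Chernoff's bound gives $E[\Sigma_1]\le1+N\sum_tte^{-\lambda t/24}\le KN/\lambda^2$. For a large absolute constant $K_1$, define
\[
\Sigma=\Sigma_1+K_1\Big(\frac{Q_\delta}{\delta\lambda}+\frac N{\delta^2\lambda^2}\Big),\qquad\text{so that}\qquad E[\Sigma]\le\frac{KN}{\delta^2\lambda^2}.
\]

Let $t>\Sigma$. By Lemma~\ref{L.path} and $\log(2+v)\le1+\sqrt v$, the number of rounds $s\le t$ that are probes or have $J_s\in B$ is at most
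\[
\sqrt t+\frac{Q_\delta}\delta+\frac{KN}{\delta^2}+\frac{K\sqrt{Nt}}\delta\le\frac{\lambda t}{12}.
\]
A message $j$ in the head in round $t$ was offered in every ordinary round of $[t/2,t)$. In each such round that is reserved for $j$, either $J_s=j$ or $J_s\in B$. Hence $k_j(t)\ge\lambda t/12$, and
\[
\beta(t,k_j(t))^2\le\frac{96\log(12/\lambda)}{\lambda t}<\frac{\delta^2}9 .
\]

Now let $t>\Sigma$ be ordinary with $\omega_t>0$, so that $\omega_t\ge\delta$. If $J_t$ is in the head, then $\beta_t<\delta/3$, and \eqref{E.three} gives $\max\{D_t,\xi_t\}\ge\omega_t/3$. Otherwise $b_{I_t}(t)=0$, and $D_t=\theta_{I_t}\ge\omega_t$. So the rounds after $\Sigma$ contribute at most $Q_\delta$. By Lemma~\ref{L.path}, the earlier rounds contribute at most $Q_\delta+\frac{KN}\delta\log(2+\Sigma\delta^2/N)$. Jensen's inequality completes the proof.
\end{proof}

If some message is not unprofitable, probing stops early and ordinary rounds supply data on $p$.

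\begin{lemma}\label{L.active}
If $B\ne X$, then $\Sigma_0=\sup\{t:\nu(t)<t^{1/4}\}$ satisfies $E[\sqrt{\Sigma_0}]\le KN$.
\end{lemma}
\begin{proof}
Fix $i\notin B$, and let $z$ exceed a large absolute constant. Suppose that $\nu(t)<t^{1/4}$ for some $t\in[z,2z)$, and put $n=(2z)^{1/4}$. The interval $[z/2,z)$ contains at most $\sqrt z$ probes and at most $n$ nonempty ordinary rounds. It therefore contains an empty ordinary round $s$. In that round $i$ fails, with $k_i(s)\le T_i(s)\le n$.

By Lemma~\ref{L.conc}, the probability that such a failure occurs by (F1) is at most $K(Nn/z)^2$, and by (F3) at most $K/z$. As $\tau_i\le u_i$, a failure by (F2) requires either $\lp_s>p$ or $m\,\kl^+(\hat u_{i,m},u_i)>\log(z/2)$ for some $m\le n$. By Lemma~\ref{L.conc}(b) and Chernoff's bound, this has probability at most $KN/z^2+2n/z$. The supposed event thus has probability at most
\[
\min\{1,\ KN^2z^{-3/2}+Kz^{-3/4}\}\le KNz^{-3/4}.
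\]
Summing over dyadic intervals gives $P(\Sigma_0\ge z)\le KNz^{-3/4}$ for all $z\ge1$. Integrating this tail proves the claim.
\end{proof}

\begin{lemma}[Exploration cost]\label{L.explore}
Let $B\ne X$ and $M=2N/(\delta p\rho)$. For all $T\ge1$,
\[
\sum_{i\in B}\Delta_iE[T_i(T+1)]\le C^*\log T+\frac{KN}\delta\log M .
\]
\end{lemma}
\begin{proof}
Let $t_0=\lceil M^a\rceil$ for a large absolute constant $a$, and note that $M\ge2$. By \eqref{E.coarse}, the views before $t_0$ contribute at most $\frac{KN}\delta\log M$. We may thus assume $T\ge t_0$.

\emph{Step 1: accuracy of $\lp_t$.} Call a nonempty ordinary round $t\ge t_0$ \emph{regular} if $\lp_t\ge p\exp(-M^{-2}t^{-1/10})$, and \emph{irregular} otherwise. We claim that the number $Y$ of irregular rounds has $E[Y]\le K$.

Distinct nonempty ordinary rounds have distinct values of $\nu(t)$. So the irregular rounds with $\nu(t)<t^{1/4}$ number at most $\lceil\Sigma_0^{1/4}\rceil\one\{\Sigma_0\ge t_0\}\le2\sqrt{\Sigma_0}\,t_0^{-1/4}$. By Lemma~\ref{L.active}, this has mean at most $K$.

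By Lemma~\ref{L.elem}(a), each nonempty round produces a refusal with conditional probability at least $\delta\rho$. Hence
\[
P\big(\nu(t)\ge t^{1/4},\ N_q(t)<\delta\rho t^{1/4}/2\big)\le e^{-\delta\rho t^{1/4}/8}.
\]
For $t\ge t_0$ we have $\delta\rho\ge t^{-1/a}$ and $N\le t^{1/a}$. So these probabilities, and those of Lemma~\ref{L.conc}(b), sum to at most $K$ over $t\ge t_0$. If $\nu(t)\ge t^{1/4}$ and neither event occurs, then
\[
1-\lp_t/p\le4M\sqrt{\log t}\;t^{-1/8}\le\tfrac12M^{-2}t^{-1/10},
\]
provided $a$ is large. Since $1-v/2\ge e^{-v}$ on $[0,1]$, such a round is not irregular. This proves the claim.

\emph{Step 2: a likelihood ratio.} Fix $i\in B$. Let $W(t)$ be the log-likelihood ratio of $u_i$ against $\tau_i$ for the ordinary views of $i$ before $t$. Each view adds at most $w_i$, and adds $d_i$ in conditional mean. The process $e^{-W}$ is a nonnegative supermartingale, so $E[W(t_0)^-]\le E[e^{-W(t_0)}]\le1$. Since $u_i<\tau_i$, we also have $W(t)\le T_i(t)\,\kl^+(\hat u_i(t),\tau_i)$.

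For $0<p'\le p$, \eqref{E.kl} gives
\[
\kl^+(x,\tau_i)-\kl^+(x,\tau_i(p'))\le\log\frac{1-\tau_i(p')}{1-\tau_i}=\log\frac{r_i+cp}{r_i+cp'}\le\log\frac p{p'},
\]
and the left side is nonpositive for $p'>p$. Let $V_i=\sup_tT_i(t)t^{-1/10}$. If $i$ is viewed in a regular round $t\le T$, then (F2) does not hold in that round. As $M^{-2}\le d_i$ by Lemma~\ref{L.elem}(a), we get $W(t)\le\log T+d_iV_i$.

Considering the last such round, we find $W(T+1)\le\log T+d_iV_i+w_i(1+Y)$. If there is no such round, then $W(T+1)\le W(t_0)+w_iY$. In both cases
\[
W(T+1)-W(t_0)\le\log T+d_iV_i+w_i(1+Y)+W(t_0)^- .
\]
The left side has mean $d_iE[T_i(T+1)-T_i(t_0)]$. Step 1 and Lemma~\ref{L.elem}(a) now give
\[
\Delta_iE[T_i(T+1)-T_i(t_0)]\le\frac{\Delta_i}{d_i}\log T+\Delta_iE[V_i]+\frac K\delta .
\]
Finally $V_i\le\sum_{l\ge0}2^{-l/10}T_i(2^{l+1})$, so $\sum_{i\in B}\Delta_iE[V_i]\le KN/\delta$ by \eqref{E.coarse}. Summing over $i\in B$ completes the proof.
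\end{proof}

The last lemma treats the case in which the optimal sequence is empty.

\begin{lemma}[Probing cost]\label{L.probe}
Let $B=X$, and run the probing routine indefinitely. Let $\Gamma(x)$ be the sum of the losses $\Delta_i$ of the probes made until $G\ge e^x$. Then $E[\Gamma(x)]\le(C^*+o(1))x$ as $x\to\infty$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. In this proof, $O(\cdot)$ hides deterministic constants that depend on $\epsilon$ and the instance. By Lemma~\ref{L.elem}(b) and uniform continuity, there are a neighborhood $\mathcal N$ of $(\bu,p)$ and an integer $l_0$ with the following property. If $l>l_0$ and $\eta^l$ is computed from an estimate in $\mathcal N$, then
\[
\sum_i\eta^l_i\Delta_i\le1+\epsilon\qquad\text{and}\qquad\Phi(\eta^l;\cdot)\ge\frac1{(1+\epsilon)C^*}\ \text{ throughout }\mathcal N .
\]
Here $l_0$ bounds $\max_i1/\tilde\Delta_i$ on $\mathcal N$, which makes the upper bounds in the box constraint redundant.

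Let $\kappa\ge l_0+2$ be the least integer such that the estimate lies in $\mathcal N$ after every stage $l\ge\kappa-1$. After stage $l$ every message has at least $l$ probes. If $\tilde u_1$ is close to $u_1$, there are also at least $l(1-u_1)/2$ refusals. Hoeffding's inequality, summed over sample sizes, shows that $\kappa$ has an exponential tail.

At the end of a stage $l\ge\kappa$ we have $\sum_in_i\le3Nl^3$ and $\mathbf n\ge\sum_{j=\kappa}^lj\eta^j$. By Lemma~\ref{L.elem}(b),
\[
\log G\ge\frac{l^2-\kappa^2}{2(1+\epsilon)C^*}-2\log(1+3Nl^3)\ge\frac{l^2}{2(1+2\epsilon)C^*}-O(\kappa^2).
\]
So $G\ge e^x$ by stage $\sqrt{2(1+2\epsilon)C^*x}+O(\kappa)$. The losses of the first $l$ stages total at most $(1+\epsilon)l^2/2+O(l+\kappa^3)$. Hence $\Gamma(x)\le(1+2\epsilon)^2C^*x+O(\kappa\sqrt x+\kappa^3)$. Take expectations, let $x\to\infty$, and then let $\epsilon\to0$.
\end{proof}

We can now prove the main result.

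\begin{theorem}[Regret of Algorithm~\ref{A.main}]\label{T.main}
There is an absolute constant $K$ such that the following hold.
\begin{enumerate}
\item[(a)] If $B\ne X$, then for all $T\ge1$,
\[
\Reg(T)\le C^*\log T+\frac{KN}\delta\log\min\Big\{2+\frac{T\delta^2}N,\ \frac{2N}{\delta p\rho}\Big\}.
\]
If $B=\emptyset$, then $C^*=0$, and $2N/(\delta p\rho)$ can be replaced by $2/(p\rho)$.
\item[(b)] If $B=X$, then $\Reg(T)\le(C^*+o(1))\log T$.
\item[(c)] On every instance, $\Reg(T)\le K\sqrt{NT}$ for all $T\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) There are at most $\sqrt{\Sigma_0}$ probes, so by Lemma~\ref{L.active} they cost at most $KN$. For the ordinary rounds, Lemma~\ref{L.path} with $x=\delta$ gives the bound with the first term of the minimum. Lemmas~\ref{L.dec}, \ref{L.order} and~\ref{L.explore} give it with the second. If $B=\emptyset$, then $g_t=\omega_t$ and Lemma~\ref{L.order} suffices.

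(b) Up to round $T$, probes are made only while $G<f(4T)$. By Lemma~\ref{L.probe} they cost at most $E[\Gamma(\log f(4T))]\le(C^*+o(1))\log T$. It remains to show that the ordinary rounds have finite total regret.

Let $z$ be a large integer, and suppose that some ordinary round in $[z,2z)$ is nonempty. By (F3), $G(z)<f(2z)$, so $G(s)<f(4s)$ for all $s\in[z/2,z)$. Hence either $\nu(z)\ge(z/2)^{1/4}$, or every square in $[z/2,z)$ was a probe. In the second case $\Gamma(\log f(2z))\ge\frac14\sqrt z\min_i\Delta_i$. Both $\nu(z)\le\sum_iT_i(z)$ and $\Gamma(\log f(2z))$ have mean $O(\log z)$, by \eqref{E.coarse} and Lemma~\ref{L.probe}. By Markov's inequality, the supposed event has probability $O(z^{-1/5})$.

Summing over dyadic intervals, the last nonempty ordinary round $\Sigma_2$ (or $0$ if there is none) satisfies $E[\log(2+\Sigma_2)]<\infty$. Empty rounds have $g_t=0$ when $B=X$. Lemma~\ref{L.path} with $x=\delta$ and $z=\Sigma_2$ finishes the argument.

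(c) If $T<N$, then $\Reg(T)\le2T\le2\sqrt{NT}$. Otherwise take $x=\sqrt{N/T}$. There are at most $\sqrt T$ probes, so Lemma~\ref{L.path} gives $\Reg(T)\le2\sqrt T+Tx+KN/x$.
\end{proof}

\section{Optimality of the regret bound}

We now show that neither term of Theorem~\ref{T.main}(a) can be avoided. In this section $T_j$ counts all views of message $j$ up to the horizon under consideration. Let $P$ and $P'$ be the laws of the observed history under $(\bu,p)$ and $(\bu',p')$. The chain rule and the Bretagnolle--Huber inequality \citep[Chapters 14 and 15]{ls} give, for every event $F$ of the history,
\begin{equation}\label{E.BH}
P(F)+P'(F^c)\ge\tfrac12e^{-\mathcal D},\qquad \mathcal D=\sum_jE[T_j]\big(\kl(u_j,u_j')+(1-u_j)\kl(p,p')\big).
\end{equation}

\begin{theorem}[Lower bounds]\label{T.lower}
\begin{enumerate}
\item[(a)] Every consistent policy has $\liminf_{T\to\infty}\Reg(T)/\log T\ge C^*$ on every instance.
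\item[(b)] There is an absolute constant $K_0$ with the following property. Let $r_i=c=1$, $p\le1/2$ and $0<\delta\le1/6$, and suppose that
\[
L:=\min\{\log(T\delta^2/N),\ Np\}\ge K_0\log(1/p).
\]
For every policy, even one that knows $T$, $p$ and $\delta$, there is an instance $(\bu,p)$ with gap $\delta$, $B=\emptyset$ and $Np\le\log(1/\rho)\le5Np$ on which
\[
\Reg(T)\ge\frac{NL}{K_0\delta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{L.dec}, $\Reg(T)\ge\sum_{j\in B}\Delta_jE[T_j]$. Fix $i\in B$, and an alternative $(\bu',p')$ in which $i$ has score $\theta_i'>0$. Under the alternative, $A_t=\{i\}$ with some probability $\pi>0$, and every such round in which $i$ is not viewed has $g_t=\theta_i'$. For $F=\{T_i>\pi T/4\}$, Markov's and Chernoff's inequalities give
\[
P(F)\le\frac{4\Reg(T)}{\pi\Delta_iT},\qquad P'(F^c)\le e^{-\pi T/8}+\frac{4\Reg'(T)}{\pi\theta_i'T},
\]
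where $\Reg'$ is the regret under the alternative. Consistency and \eqref{E.BH} imply $\mathcal D\ge(1-o(1))\log T$.

If $B\ne X$, change only $u_i$ and let $u_i'\downarrow\tau_i$. Then $\liminf E[T_i]/\log T\ge1/d_i$, and we sum over $i\in B$.

If $B=X$, we may assume that the lower limit is finite. Pass to a sequence of horizons that attains it and along which $E[T_j]/\log T\to\eta_j$ for all $j$. For each $i$ and $p'$, keep the other valuations and let $u_i'\downarrow\max\{u_i,\tau_i(p')\}$. This gives $\Phi(\eta;\bu,p)\ge1$, and hence $\sum_j\eta_j\Delta_j\ge C^*$.

(b) A message has score $\theta\in[0,1/2]$ when its odds $u/(1-u)$ equal $p\frac{1+\theta}{1-\theta}\in[p,3p]$. Such a message satisfies $e^{-5p}\le1-h\le e^{-p}$. Let $m=\lfloor N/2\rfloor\ge N/3$. In the base instance, $m$ \emph{low} messages have score $\delta$ and the other, \emph{high}, messages have score $2\delta$. Alternative $j$ raises the score of the low message $j$ to $3\delta$. All these instances have the stated parameters. The change moves the log-odds by at most $16\delta/3$, and the Bernoulli variance stays below $3p$ along the way. Hence $\kl(u_j,u_j')\le\frac12\cdot3p\,(16\delta/3)^2\le43p\delta^2$.

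Regret is nondecreasing in time, so it suffices to consider the first $T'=\lceil me^{L/3}/\delta^2\rceil\le T$ rounds. Let $R$ be the largest regret at time $T'$ among these instances, and put $x=2+R\delta/m$.

In the base instance, an exit at a low message has $g_t\ge\delta$ unless $A_t$ contains no high message. The exception has probability at most $e^{-mp}\le e^{-L/3}$. Therefore
\[
p\sum_{j\text{ low}}E[T_j]\le\frac R\delta+T'e^{-L/3}\le\frac{mx}{\delta^2}.
\]
Choose a low $j$ with $p\delta^2E[T_j]\le x$, and let $F=\{T_j\ge T'/2\}$. Then $\mathcal D\le43x$ for alternative $j$, and $P(F)\le2xe^{-L/3}/p$.

Under alternative $j$, every round with $j\in A_t$ and $J_t\ne j$ has $g_t\ge\delta$. So $R\ge\delta p\,(T'-E'[T_j])$, and
\[
P'(F^c)\le\frac{2R}{\delta pT'}\le\frac{2xe^{-L/3}}p .
\]
Now \eqref{E.BH} gives $8xe^{43x}\ge pe^{L/3}$. Since $8x\le e^{2x}$ for $x\ge2$, we obtain $45x\ge L/3-\log(1/p)$. For $K_0=2000$ this yields $x-2\ge L/360$, and so $R\ge NL/(1080\,\delta)$.
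\end{proof}

Theorem~\ref{T.main} shows that Algorithm~\ref{A.main} is consistent. By Theorem~\ref{T.lower}(a) it therefore satisfies $\Reg(T)/\log T\to C^*$ on every instance. It also follows that a consistent policy can have bounded regret exactly when no message is unprofitable.

On the instances of Theorem~\ref{T.lower}(b), Theorem~\ref{T.main}(a) gives $\Reg(T)\le KNL/\delta$. The two bounds thus agree up to an absolute constant throughout the stated range of $N$, $T$, $p$ and $\delta$. The optimal regret over that class grows like $\frac N\delta\log(T\delta^2/N)$ until $T\delta^2/N$ is exponential in $Np$, and then stays at order $N^2p/\delta$.

\section{Conclusion}

We replaced the $O(N\sqrt{T\log T})$ guarantee for the SC-Bandit problem by a logarithmic bound with the optimal coefficient and an explicit remainder that does not grow with the horizon. The coefficient is the price of ruling out unprofitable messages. The remainder reflects the price of ordering messages that users rarely reach.

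Three questions remain. First, when $B\neq\emptyset$ our remainder contains a term $\frac N\delta\log\frac N\delta$ that we have not shown to be necessary, and we have not optimized the absolute constants. Second, when all messages are unprofitable, our instance-optimal bound is only asymptotic. Third, Lemma~\ref{L.dec} relies on geometric patience, so other abandonment distributions will need a different argument.

\end{document}
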